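\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\NSW}{\mathbf{NSW}}
\newcommand{\OPT}{\mathbf{OPT}}
\newcommand{\gap}{\mathbf{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Payment-Free Resource Allocation with Private Demands\\ and Zero Exploitability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{ABSTRACT}
We study the allocation of $M$ divisible resources to $N$ agents without payments, when both values and demands are private. Learned mechanisms for this problem give up exact truthfulness to gain Nash social welfare (NSW), and they use Partial Allocation as the truthful baseline. That baseline is not truthful when demands are private. We design mechanisms that are, and we prove welfare guarantees for them. With equal weights:
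(i)~a prior-free, universally truthful mechanism obtains a constant fraction of the optimal NSW whenever $M=O(N)$, and loses only a factor $O(\log\log(16+\min\{N,M/N\}))$ in general;
(ii)~when $N\gg M\log 2M$, a fraction tending to $e^{-1/e}\approx0.692$ is attainable for all concave utilities, and this constant is optimal;
(iii)~for independent agents, $M$ training samples suffice to learn a deterministic, exactly truthful mechanism with a constant guarantee, for all $N$ and $M$.

\section{Introduction}
A supplier who cannot charge money must base an allocation on what the agents say they want. Zeng et al.\ (2024) study a natural version of this problem. Each agent reports a value per unit of every resource, together with a demand beyond which the resource is useless to her. They train a neural network to maximize expected log NSW while keeping exploitability, the gain from misreporting, below a tolerance $\epsilon$.

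To judge such a trade-off one must know what is possible at $\epsilon=0$. The usual answer is the fraction $1/e$ guaranteed by the Partial Allocation (PA) mechanism of Cole, Gkatzelis, and Goel (2013). Their theorem, however, requires homogeneous utilities, and demands destroy homogeneity. PA charges an agent by withholding part of her bundle, and an agent who has inflated her demand does not feel the charge. We know of no earlier deterministic or universally truthful mechanism with a nontrivial NSW guarantee for several resources and private demands. This paper provides such mechanisms.

\subsection{Main Contribution}
All our mechanisms have zero exploitability at every profile and for every outcome of their coins. The theorems allow agent weights; this summary takes the weights equal.
\begin{itemize}
\item \textbf{All market sizes} (Theorem~\ref{thm:main}). For separable concave utilities, which include those of Zeng et al., \texttt{TokenSearch} loses a factor $O(\log\log(16+\min\{N,M/N\}))$ in NSW. The factor is constant for $M=O(N)$, and it is $O(\log\log N)$ however many resources there are. Hence, for every prior, correlated or not, the learning problem of Zeng et al.\ has a deterministic solution of this quality at $\epsilon=0$.
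\item \textbf{The exact constant in large markets} (Theorem~\ref{thm:large}). For concave utilities the best attainable fraction tends to $e^{-1/e}$. This is nearly twice the guarantee of PA, on a larger class of utilities.
\item \textbf{Learning with exact incentives} (Theorem~\ref{thm:learn}). For independent agents, $M$ samples give a deterministic mechanism with a constant guarantee. Bad training data can lower its welfare but cannot make it exploitable.
\item \textbf{No coins and no data} (Theorem~\ref{thm:det}). A deterministic mechanism loses at most a factor $(2e-1)\ln(M+2)$ for all concave utilities. This order of growth is optimal among deterministic sequential mechanisms.
\end{itemize}

\subsection{Related Literature}
\noindent\textbf{\textit{Resource Allocation Settings}}\\
For one resource with private demands, the uniform rule is truthful and efficient (Sprumont 1991). Salamat, Sinclair, and Iravani (2026) study a sequential single-resource version. For several resources, Zeng et al.\ (2024, 2025) learn approximately truthful mechanisms. Garg, Tao, and V\'egh (2025) prove that competitive equilibria with concave utilities attain an $e^{-1/e}$ fraction of the optimal NSW, and that this is tight. Their result does not concern incentives. We show that the same constant governs exactly truthful mechanisms in large markets.

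\medskip\noindent\textbf{\textit{Solution Approaches without Payments}}\\
Besides PA, Cole et al.\ (2013) give a nearly optimal mechanism for linear utilities when all equilibrium prices are high. Bei et al.\ (2023) show that PA is manipulable in cake cutting and repair it by randomization. Our example in Section~\ref{sec:sota} is similar to theirs. Abebe et al.\ (2020) combine PA with random sampling for one-sided matching. Hashimoto (2018) uses sequential purchases with artificial currency in large markets.

\medskip\noindent\textbf{\textit{Price Learning in Auctions}}\\
Searching for the price scale of each item gives polyloglog guarantees in auctions with money (Assadi and Singla 2019; Assadi, Kesselheim, and Singla 2021). Rubinstein and Singla (2026) reach $O(\log\log M)$ for XOS bidders in random order. Our search step follows this line of work and uses multiplicative weights (Littlestone and Warmuth 1994). We claim no priority for the idea. Two further difficulties arise here. Unspent tokens are worthless, so an agent will spend them on resources she barely values. Also, NSW requires serving nearly every agent, whereas an auction may ignore most bidders. Our layers and price ceilings address these difficulties, and the ceilings are what replace $M$ by $\min\{N,M/N\}$.

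Theorem~\ref{thm:learn} adapts the pricing and resampling argument of Feldman, Gravin, and Lucier (2015). Theorems~\ref{thm:large} and~\ref{thm:det} use exponential prices, as in Awerbuch, Azar, and Plotkin (1993), Bartal, Gonen, and Nisan (2003) and, for random order, Agrawal and Devanur (2015).

\section{Mechanism Design with Private Demands}
Supplies are public, and we choose units so that each equals one. An allocation $a\in\mathbb{R}_+^{NM}$ is feasible if $\sum_i a_{im}\le1$ for all $m$. A \emph{concave utility} is a continuous, concave, nondecreasing function $u_i$ on $[0,1]^M$ with $u_i(0)=0$. It is \emph{separable} if $u_i(a_i)=\sum_m u_{im}(a_{im})$ with $u_{im}(0)=0$. The main example is the \emph{thresholded linear} utility
\[
u_i(a_i)=\textstyle\sum_m v_{im}\min\{a_{im},x_{im}\}
\]
with private values $v_{im}\ge0$ and demands $x_{im}\ge0$. We need no bounds on these parameters.

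Agents have public weights $w_i>0$ with $\sum_iw_i=1$, and $\bar w=\max_iw_i$. Agents whose utility is identically zero are omitted from all products and ratios of utilities.

\begin{definition}[Nash Social Welfare]
Let $\NSW(a)=\prod_iu_i(a_i)^{w_i}$. Let $a^\star$ be a feasible maximizer, $\OPT$ its value, and $U_i=u_i(a_i^\star)$. The \emph{gap} of an allocation $a$ is
\[
\gap=\ln\OPT-\ln\NSW(a)=\textstyle\sum_iw_i\ln\big(U_i/u_i(a_i)\big).
\]
\end{definition}
At a fixed profile, $\E[\gap]\le g$ implies $\E[\NSW]\ge e^{-g}\,\OPT$ by Jensen's inequality. We call $e^{-g}$ the guaranteed fraction.

\begin{definition}[Exploitability]
The exploitability of a deterministic mechanism $f$ at agent $i$ and profile $u$ is $\sup_{u_i'}u_i(f_i(u_i',u_{-i}))-u_i(f_i(u))$. The mechanism is \emph{incentive compatible} (IC) if this is always zero. A \emph{universally IC} mechanism is a distribution over feasible deterministic IC mechanisms.
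\end{definition}

\subsection{State-of-the-art Mechanisms}\label{sec:sota}
The \emph{Proportional Fairness} (PF) mechanism outputs $a^\star$ and is not IC. The PA mechanism scales $a_i^\star$ down. With equal weights, the factor is the product of the other agents' PF utilities when $i$ is present, divided by the same product when she is absent.

PA is not IC for thresholded linear utilities. Take one resource and two agents with equal weights, unit values, and demands $1/4$ and $1$. PF gives $(1/4,3/4)$, so PA gives the first agent $\frac34\cdot\frac14=\frac3{16}$. If she reports demand $1$, PF gives $(1/2,1/2)$ and PA gives her $\frac12\cdot\frac12=\frac14$, a gain of one third. One can restore truthfulness in expectation by treating the factor as the probability of receiving $a_i^\star$. An agent then receives nothing with positive probability, and $\E[\gap]=\infty$.

\section{Token Mechanisms}
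\subsection{Menus and Layers}
A \emph{sequential} mechanism orders the agents independently of their reports. Each agent faces a compact menu of bundles determined by the coins and the earlier reports. She is assigned a bundle that maximizes her reported utility, with ties broken by a fixed measurable rule that ignores later reports. She cannot affect her menu, so the mechanism is universally IC.

Our first two mechanisms are built from \emph{token markets}. Such a market has a lot size $\eta$, a stock $B$, and a possibly empty set $C$ of \emph{currency resources}. A resource is \emph{closed} once more than $B$ lots of it have been sold. Agent $i$ holds $w_i$ tokens and faces prices $p_m$ per lot. She may buy any $z\in[0,1]^M$ with $p\cdot z\le w_i$ that vanishes on $C$ and on the closed resources. Her bundle is
\begin{equation}\label{eq:menu}
a_{im}=\eta z_m\quad(m\notin C),\qquad a_{im}=\frac{\eta}{N}\Big(1-\frac{p\cdot z}{w_i}\Big)\quad(m\in C).
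\end{equation}
Among her optimal choices we take one that minimizes $\sum_mz_m$. The market uses at most $\eta(B+1)$ of each resource.

We run token markets, called \emph{layers}, for finitely many $\delta\in\{\frac12,\frac14,\frac18,\dots\}$, with $\eta(B+1)\le\delta/2$ in layer $\delta$. Every agent is also assigned the \emph{half split}, which is $1/(2N)$ of every resource. She finally receives the best of her assigned bundles according to her report. The others are discarded but still count as sold, so the layers do not interact.

The outcome is feasible because $\frac12+\sum_\delta\frac\delta2\le1$. The mechanism is universally IC because a misreport improves none of the assigned bundles. Cutting the final bundle down to the reported demands preserves both properties and all truthful utilities.

\subsection{\texttt{TokenSearch} -- Learning Prices from the Reports}
Let $D=\min\{N,M\bar w\}$. Layer $\delta$ has parameters
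\[
H=\frac{4(1+D)^3}{\delta^2},\quad S=1+\Big\lceil\log_2\frac{H}{\delta^2}\Big\rceil,\quad A=\frac{\ln S+\delta^{-3}}{\delta},\quad B=4A,\quad\eta=\frac{\delta}{10A}.
\]
It is run only if $A\le N$, which implies $\delta N\ge1$.

\begin{tcolorbox}[title=Mechanism: layer $\delta$ of \texttt{TokenSearch}]
(1) Order the agents uniformly at random. The first $\lceil\delta N\rceil$ form the sample $T$ and are assigned nothing in this layer.

(2) Compute the set $C$ and ceilings $r_m>0$ as described below. Resource $m$ has the price grid $\{r_m2^{-s}:0\le s<S\}$, and each grid price $q$ starts with weight $\omega_m(q)=1$.

(3) Serve the remaining agents in order. The price $p_m$ is the least grid price with $\sum_{q\le p_m}\omega_m(q)\ge\delta\sum_q\omega_m(q)$. After a purchase $z$, update every weight by
\[
\omega_m(q)\leftarrow\omega_m(q)\Big(1+\frac AN\ind[q<p_m]-\frac{z_m}2\ind[q\le p_m]\Big).
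\]
\end{tcolorbox}

Sales push a price up and the passage of time pushes it down. The search consumes about $\ln S$ lots, so the ceilings are chosen to keep the grid short.

\medskip\noindent\textbf{Few resources ($M\bar w\le N$).} Set $C=\emptyset$. Let $V_k$ be the utility of $k\in T$ when PF divides the entire supply among $T$ alone. Put
\[
\nu_m=\max\Big\{\sum_{k\in T}\frac{w_ku_{km}(y_k)}{V_k}:\ y\ge0,\ \sum_{k\in T}y_k\le1\Big\},\qquad r_m=\frac{\bar w}\delta+\frac{4\nu_m}{\delta^2}.
\]

\noindent\textbf{Many resources ($M\bar w>N$).} Put each resource in $C$ independently with probability $1/N$. By \eqref{eq:menu}, unspent tokens now have value, which limits what an agent is willing to pay. Let $g_{km}$ be the left derivative of $u_{km}$ at $\eta/N$, and let $G_k=\sum_{m\in C}g_{km}$. If $m\notin C$ and $g_{km}>0$, set $\beta_{km}=\min\{1,Ng_{km}/G_k\}$, read as $1$ when $G_k=0$. Otherwise set $\beta_{km}=0$. Put
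\[
r_m=\frac1M+\max_{k\in T}\beta_{km}.
\]

\subsection{\texttt{TokenLearn} -- Training Prices on Samples}
For a separable profile $u$, define the \emph{value shares}
\[
\pi_{im}=w_i\,u_{im}(a^\star_{im})/U_i,\qquad\pi_m=\textstyle\sum_i\pi_{im},
\]
with $\pi_{im}=0$ for omitted agents. Every other agent has $\sum_m\pi_{im}=w_i$, so $\sum_m\pi_m\le1$.

\begin{tcolorbox}[title=Mechanism: \texttt{TokenLearn}]
Given training profiles $u^1,\dots,u^L$, set $\hat\pi_m=\max\{\frac1M,\frac1L\sum_l\pi_m(u^l)\}$. Layer $\delta$ serves the agents in a fixed order at the fixed prices $p_m=\delta\hat\pi_m$, with $C=\emptyset$, $B=\delta^{-3}$ and $\eta=\delta^4/4$. It is run only if $\eta>1/N$.
\end{tcolorbox}

\subsection{\texttt{TokenSoft} and \texttt{TokenExp} -- Nonlinear Prices}
The last two mechanisms need neither layers nor separability. Let $y\in\mathbb{R}_+^M$ be the total allocated to earlier agents.

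\begin{tcolorbox}[title=Mechanisms: \texttt{TokenSoft} and \texttt{TokenExp}]
\texttt{TokenSoft} has a parameter $\varepsilon\in(0,\frac12]$ and uses a uniformly random order. With $\lambda=\ln(2M)/\varepsilon$, the menu of agent $i$ is
\[
\{a\ge0:\Phi(y+a)-\Phi(y)\le(1-\varepsilon)w_i\},\qquad\Phi(y)=\tfrac1\lambda\ln\big(\tfrac1M\textstyle\sum_me^{\lambda y_m}\big).
\]
\texttt{TokenExp} uses a fixed order. With $\lambda=\ln(M+2)$, the menu of agent $i$ is
\[
\{a\ge0:\Psi(y+a)-\Psi(y)\le w_i\},\qquad\Psi(y)=\tfrac1M\textstyle\sum_m(e^{\lambda y_m}-1).
\]
\end{tcolorbox}
The charges telescope, so $\Phi(y)\le1-\varepsilon$ throughout the first mechanism and $\Psi(y)\le1$ throughout the second. Each bound forces $y_m\le1$ for all $m$. Both mechanisms are therefore feasible.

\section{Welfare Bounds}
Feasibility and incentive compatibility were established above. We now state the welfare guarantees, which are proved in the appendix. All implied constants are absolute. Let
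\[
\Lambda=\ln\ln\big(16+\min\{N,M\bar w\}\big).
\]

\begin{theorem}[All Market Sizes]\label{thm:main}
\texttt{TokenSearch} is universally IC. At every profile of separable concave utilities it satisfies $\E[\gap]\le\ln\Lambda+O(1)$, and hence $\E[\NSW]=\Omega(\OPT/\Lambda)$.
\end{theorem}

Averaging over a prior and fixing the best outcome of the coins gives the following.

\begin{corollary}
For every distribution $F$ over separable concave profiles, some deterministic IC mechanism has $\E_F[\gap]\le\ln\Lambda+O(1)$.
\end{corollary}

\begin{theorem}[Large Markets]\label{thm:large}
Suppose $\xi=\bar wM\ln(2M)\le1/8$. Then \texttt{TokenSoft} with $\varepsilon=\xi^{1/3}$ is universally IC, and at every concave profile
\[
\E[\gap]\le\frac1e+O\big(\xi^{1/3}\ln(1/\xi)\big).
\]
Conversely, with one resource and equal weights, there are i.i.d.\ priors over concave utilities under which every universally IC mechanism has $\E[\gap]\ge1/e-o(1)$ as $N\to\infty$.
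\end{theorem}

\begin{theorem}[Learning]\label{thm:learn}
Suppose the agents have independent separable concave utilities, and \texttt{TokenLearn} is trained on $L\ge M$ independent profiles from the same distribution. For every training set the resulting mechanism is deterministic and IC. In expectation over the training set and a fresh profile, $\E[\gap]=O(1)$.
\end{theorem}

\begin{theorem}[Deterministic and Prior-Free]\label{thm:det}
\texttt{TokenExp} is IC and attains $\NSW\ge\OPT/((2e-1)\ln(M+2))$ at every concave profile. For $M=2^N$ and equal weights, every deterministic sequential mechanism has $\NSW\le2\,\OPT/\log_2M$ at some thresholded linear profile.
\end{theorem}

\section{Conclusion \& Future Directions}
Private demands break Partial Allocation, but they leave exact truthfulness compatible with strong welfare guarantees. The loss is bounded by a constant if there are $O(N)$ resources and equal weights, or if the agents are independent and can be sampled. For separable utilities it is at most doubly logarithmic in every case.

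We have not determined whether the factor $\Lambda$ is necessary when resources far outnumber agents. The constants in Theorems~\ref{thm:main} and~\ref{thm:learn} are large and unoptimized, and we make no empirical claims. The converse in Theorem~\ref{thm:large} uses utilities with two positive slopes, so the best large-market constant for thresholded linear utilities alone may exceed $e^{-1/e}$.

\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Abebe, R., R. Cole, V. Gkatzelis, and J. Hartline. 2020. A truthful cardinal mechanism for one-sided matching. \emph{SODA}.
\item Agrawal, S., and N. Devanur. 2015. Fast algorithms for online stochastic convex programming. \emph{SODA}.
\item Assadi, S., T. Kesselheim, and S. Singla. 2021. Improved truthful mechanisms for subadditive combinatorial auctions: Breaking the logarithmic barrier. \emph{SODA}. arXiv:2010.01420.
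\item Assadi, S., and S. Singla. 2019. Improved truthful mechanisms for combinatorial auctions with submodular bidders. \emph{FOCS}.
\item Awerbuch, B., Y. Azar, and S. Plotkin. 1993. Throughput-competitive on-line routing. \emph{FOCS}.
\item Bartal, Y., R. Gonen, and N. Nisan. 2003. Incentive compatible multi unit combinatorial auctions. \emph{TARK}.
\item Bei, X., B. Tao, J. Wu, and M. Yang. 2023. The incentive guarantees behind Nash welfare in divisible resources allocation. arXiv:2308.08903.
\item Cole, R., V. Gkatzelis, and G. Goel. 2013. Mechanism design for fair division. \emph{EC}. arXiv:1212.1522.
\item Feldman, M., N. Gravin, and B. Lucier. 2015. Combinatorial auctions via posted prices. \emph{SODA}.
\item Garg, J., Y. Tao, and L. V\'egh. 2025. Approximating competitive equilibrium by Nash welfare. \emph{SODA}. arXiv:2402.09994.
\item Hashimoto, T. 2018. The generalized random priority mechanism with budgets. \emph{Journal of Economic Theory} 177.
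\item Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. \emph{JASA} 58.
\item Littlestone, N., and M. Warmuth. 1994. The weighted majority algorithm. \emph{Information and Computation} 108.
\item Rubinstein, A., and S. Singla. 2026. Improved combinatorial auctions with and without samples. arXiv:2610.17517.
\item Salamat, R., S. Sinclair, and S. Iravani. 2026. Incentive compatible mechanisms for sequential fair resource allocation with private demands. arXiv:2611.26800.
\item Sprumont, Y. 1991. The division problem with single-peaked preferences. \emph{Econometrica} 59.
\item Zeng, S., S. Bhatt, E. Kreacic, P. Hassanzadeh, A. Koppel, and S. Ganesh. 2024. Learning payment-free resource allocation mechanisms. \emph{Winter Simulation Conference}. arXiv:2311.10927.
\item Zeng, S., S. Bhatt, A. Koppel, and S. Ganesh. 2025. Regularized proportional fairness mechanism for resource allocation without money. arXiv:2501.01111.
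\end{list}}

\appendix
\section{Proofs of the Welfare Bounds}
\subsection{Definitions \& Preliminaries}
Write $\hat u_i$ for the utility that agent $i$ finally receives, and $\ln^+x=\max\{0,\ln x\}$. Concavity gives $u(ta)\ge tu(a)$ for $t\in[0,1]$. In particular, the half split gives an agent at least $1/(2N)$ of her utility for the entire supply.

\begin{lemma}\label{lem:pf}
Every feasible $a$ satisfies $\sum_iw_iu_i(a_i)/U_i\le1$. The same holds for any subset of the agents, with its own PF utilities in place of the $U_i$.
\end{lemma}
\begin{proof}
The allocation $(1-t)a^\star+ta$ gives agent $i$ at least $(1-t)U_i+tu_i(a_i)$. By optimality, $\sum_iw_i\ln(1-t+tu_i(a_i)/U_i)\le0$. Divide by $t$ and let $t\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $W_i$ be nonnegative random variables and $\Gamma,K,c>0$. Suppose that
\[
\textstyle\sum_iw_i\Pr[\hat u_i<\delta^KW_i/\Gamma]\le c\sqrt\delta\qquad\text{for all }\delta=2^{-\ell},\ \ell\ge1.
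\]
Then $\E\sum_iw_i\ln(W_i/\hat u_i)\le\ln^+\Gamma+K(1+3c)\ln2$, where terms with $W_i=0$ are omitted.
\end{lemma}
\begin{proof}
We have $\ln(W_i/\hat u_i)\le\ln^+\Gamma+K\ln2\,\big(1+\sum_{\ell\ge1}\ind[\hat u_i<2^{-\ell K}W_i/\Gamma]\big)$. Take weighted expectations and use $\sum_{\ell\ge1}2^{-\ell/2}<3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix the profile and a layer $\delta$ that is run. The \emph{target price} of resource $m$ is $\theta_m=\delta\pi_m$. It does not depend on the coins. The \emph{mass} of a set of resources is the sum of their $\pi_m$.

\begin{lemma}[Price Search]\label{lem:search}
Fix a resource and one of its grid prices $q$. If at most $\delta^{-3}$ lots are sold at prices at least $q$, then the resource never closes, and its price exceeds $q$ in at most $3\delta N$ rounds.
\end{lemma}
\begin{proof}
Let $Z$ be the total number of lots sold and $n_+$ the number of rounds with price above $q$. In any round, the grid prices strictly below the posted price carry less than a $\delta$ fraction of the weight. Those at or below it carry at least a $\delta$ fraction. A round with sale $z$ thus multiplies the total weight by at most $1+\delta A/N-\delta z/2$. The final total weight is at most $S\exp(\delta A-\delta Z/2)$.

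For $\alpha,z\in[0,1]$ we have $1+\alpha-z/2\ge(1+\alpha)(1-z/2)\ge2^{\alpha-z}$. Since $A\le N$, the final weight of $q$ is at least $2^{An_+/N-\delta^{-3}}$. Comparing the two bounds gives
\[
(\ln2)\,\frac{An_+}N+\frac{\delta Z}2\le\ln S+\delta^{-3}+\delta A=2\delta A.
\]
Hence $Z\le4A=B$ and $n_+\le3\delta N$.
\end{proof}

Call $m$ \emph{exposed} if $m\in C$, or if $r_m<\theta_m$ and more than $\delta^{-3}$ lots of $m$ are sold at price $r_m$.

\begin{lemma}[Ceilings]\label{lem:ceil}
$\E\sum_mr_m\le H$, and the expected mass of the exposed resources is at most $8\delta$.
\end{lemma}
\begin{proof}
\emph{Few resources.} The maximizers defining $\nu_1,\dots,\nu_M$ together form a feasible allocation to $T$. Lemma~\ref{lem:pf} for $T$ gives $\sum_m\nu_m\le1$. Thus $\sum_mr_m\le D/\delta+4/\delta^2\le H$.

It remains to bound the mass of $\{m:r_m<\theta_m\}$. Such an $m$ has $\pi_m>\bar w/\delta^2$. Define
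\[
T'=\{k\in T:V_k>U_k/\delta^2\},\qquad X_m=\sum_{k\in T}\pi_{km},\qquad Y_m=\sum_{k\in T'}\pi_{km}.
\]
Lemma~\ref{lem:pf} for the full population gives $\sum_{k\in T}w_kV_k/U_k\le1$. Therefore $\sum_mY_m\le\sum_{k\in T'}w_k\le\delta^2$, and the resources with $Y_m>\delta\pi_m/4$ have mass at most $4\delta$.

Each agent lies in $T$ with probability $\rho=\lceil\delta N\rceil/N\ge\delta$, and these events are pairwise negatively correlated. So $X_m$ has mean $\rho\pi_m$ and variance at most $\rho\bar w\pi_m$. For $\pi_m>\bar w/\delta^2$, Chebyshev's inequality gives
\[
\Pr[X_m<\delta\pi_m/2]\le\frac{4\bar w}{\rho\pi_m}\le4\delta.
\]
If $X_m\ge\delta\pi_m/2$ and $Y_m\le\delta\pi_m/4$, the choice $y_k=a^\star_{km}$ shows that $\nu_m\ge\delta^2(X_m-Y_m)\ge\delta^3\pi_m/4$. Then $r_m\ge\theta_m$. The expected exposed mass is thus at most $8\delta$.

\emph{Many resources.} If $m\notin C$ and $g_{km}>0$, then $\beta_{km}\le2Ng_{km}/(g_{km}+G_k)$. Conditioning on $C\setminus\{m\}$ shows that, for $g_{km}>0$,
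\[
\E\Big[\ind[m\notin C]\frac{g_{km}}{g_{km}+G_k}\Big]=(N-1)\,\E\Big[\ind[m\in C]\frac{g_{km}}{G_k}\Big].
\]
The expectations on the right sum over $m$ to at most one. Hence $\E\sum_m\beta_{km}\le2N^2$ for each $k$, and $\E\sum_mr_m\le1+2N^3\le H$.

We next show that if agent $k$ buys $z_m>1/N$ at a price $p_m\le1$, then $\beta_{km}\ge p_m$. Consider lowering $z_m$ by $h=z_m-1/N$. By concavity she loses at most $\eta hg_{km}$ on resource $m$. Her holding of each currency resource rises by $\eta p_mh/(Nw_k)$ and remains at most $\eta/N$, so she gains at least $\eta p_mhG_k/(Nw_k)$. Optimality of her choice gives $p_mG_k\le Nw_kg_{km}\le Ng_{km}$. The tie-breaking rule excludes $g_{km}=0$. This proves the claim.

Let $J_m$ count the agents $k\notin T$ with $\beta_{km}>\max_{j\in T}\beta_{jm}$. If $r_m<\theta_m$, then $r_m\le1$, and the claim shows that at most $1+J_m$ lots are sold at price $r_m$. Given $C$, the numbers $\beta_{km}$ do not depend on the order. By symmetry, the agent in any position after the sample exceeds the sample maximum with probability at most $1/(|T|+1)$. So $\E J_m\le1/\delta$, and Markov's inequality gives $\Pr[1+J_m>\delta^{-3}]\le\delta^3+\delta^2\le\delta$. Since also $\Pr[m\in C]=1/N\le\delta$, each resource is exposed with probability at most $2\delta$.
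\end{proof}

\begin{proposition}\label{prop:layer}
For every $\delta\in\{\frac12,\frac14,\dots\}$, with $\eta$ the lot size of layer $\delta$,
\[
\textstyle\sum_iw_i\Pr[\hat u_i<\eta U_i/2]\le34\sqrt\delta.
\]
\end{proposition}
\begin{proof}
If the layer is not run, then $\eta<1/A<1/N$ and the half split gives $\hat u_i\ge\eta U_i/2$ for all $i$. So assume that it is run.

\emph{Step 1: most resources are usually affordable.} Let $q_m$ be the largest grid price not exceeding $\theta_m$, if there is one. Call $m$ \emph{bad} in the following three cases.
\begin{itemize}
\item[i.)] It is exposed. The expected mass is at most $8\delta$ by Lemma~\ref{lem:ceil}.
\item[ii.)] The price $q_m$ does not exist. Then $\delta\pi_m<r_m2^{1-S}\le r_m\delta^2/H$, so the expected mass is at most $\delta$ by Lemma~\ref{lem:ceil}.
\item[iii.)] The price $q_m$ exists, $r_m\ge\theta_m$, and more than $\delta^{-3}$ lots are sold at prices at least $q_m$. Here $q_m\ge\theta_m/2$, so at least $\pi_m/(2\delta^2)$ tokens are spent on $m$. The agents hold one token in total, so the mass is at most $2\delta^2\le\delta$.
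\end{itemize}
A resource that is not bad lies outside $C$ and satisfies the hypothesis of Lemma~\ref{lem:search} with $q=q_m$. For a position $t>|T|$, call $m$ \emph{blocked at $t$} if it is in $C$, is closed, or has a price above $\theta_m$ when that position is served. We obtain
\begin{equation}\label{eq:blocked}
\E\sum_{t>|T|}\sum_m\pi_m\ind[m\text{ is blocked at }t]\le10\delta N+3\delta N=13\delta N.
\end{equation}

\emph{Step 2: most value shares are available to their owners.} Call a pair $(i,m)$ \emph{lost} if $i\in T$, if $m$ is blocked at the position of $i$, or if $\pi_{im}<\theta_ma^\star_{im}$. We bound the expected sum of $\pi_{im}$ over lost pairs.

The first kind contributes at most $\lceil\delta N\rceil/N\le2\delta$. The third contributes at most $\sum_m\theta_m\le\delta$. For the second kind, the positions with $N-t+1<\sqrt\delta N$ carry expected agent weight at most $\sqrt\delta$. At any other position $t>|T|$, condition on $C$ and on the agents in the first $t-1$ positions. This fixes the blocked resources. The next agent $i$ is uniform among the $N-t+1$ who remain, so the conditional mean of $\pi_{im}$ is at most $\pi_m/(\sqrt\delta N)$. By \eqref{eq:blocked}, these positions contribute at most $13\sqrt\delta$. The total is at most $17\sqrt\delta$.

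\emph{Step 3: most agents are well served.} Suppose the lost pairs of agent $i$ have total share at most $w_i/2$. She can buy $z_m=a^\star_{im}$ on her other pairs and nothing else, since this costs at most $\sum_m\pi_{im}=w_i$. By separability and concavity, this purchase gives her at least $\eta U_i/2$. Her final bundle is at least as good. The remaining agents have total weight at most twice the lost share, whose expectation is at most $17\sqrt\delta$.
\end{proof}

Finally, $S\le4+3\log_2(1+D)+4\log_2(1/\delta)$. Therefore $A=O(\Lambda\delta^{-4})$ and $\eta=\Omega(\delta^5/\Lambda)$. Proposition~\ref{prop:layer} and Lemma~\ref{lem:tail}, with $W_i=U_i$, $K=5$ and $\Gamma=O(\Lambda)$, prove the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:large}}
\emph{The guarantee.} Put $\kappa=\varepsilon/\lambda$ and $b_i=t_ia_i^\star$, where $t_i=\min\{1,\kappa/\|a_i^\star\|_\infty\}$. Since $\sum_i\|a_i^\star\|_\infty\le M$,
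\[
\textstyle\sum_iw_i\ln(1/t_i)\le\bar wM/\kappa=\xi/\varepsilon^2=\varepsilon.
\]
When agent $i$ is served, let $p$ be the probability vector with $p_m\propto e^{\lambda y_m}$, and put $c_i=p\cdot b_i$. We use $e^x-1\le(1+\varepsilon)x$ on $[0,\varepsilon]$. For $s\in[0,1]$,
\[
\Phi(y+sb_i)-\Phi(y)=\frac1\lambda\ln\sum_mp_me^{\lambda sb_{im}}\le\frac1\lambda\sum_mp_m(e^{\lambda sb_{im}}-1)\le(1+\varepsilon)sc_i.
\]
So her menu contains $sb_i$ for $s=\frac{1-\varepsilon}{1+\varepsilon}\min\{1,w_i/c_i\}$, and
\begin{equation}\label{eq:soft}
\gap\le O(\varepsilon)+\textstyle\sum_iw_i\ln^+(c_i/w_i).
\end{equation}

Consider the position at which $n$ agents remain, including the one being served. Let $(w,c)$ be her pair $(w_i,c_i)$, and let $R$ be the sum of the $n$ remaining vectors $b_i$. The expectation of a continuous convex function of a sample sum without replacement is at most its expectation with replacement (Hoeffding 1963, Theorem~4). Thus
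\[
\E e^{\lambda R_m}\le\Big(\frac1N\sum_ie^{\lambda b_{im}}\Big)^n\le e^{(1+\varepsilon)\lambda n/N}.
\]
By Jensen's inequality, $\E\max_mR_m\le\frac1\lambda\ln\sum_m\E e^{\lambda R_m}\le\varepsilon+(1+\varepsilon)n/N$. Given the earlier agents, $p$ is fixed and the mean of $c$ is $p\cdot R/n$. Since also $R_m\le1$,
\[
\E w=\frac1N,\qquad\E c\le\min\Big\{\frac1n,\ \frac\varepsilon n+\frac{1+\varepsilon}N\Big\}.
\]
For $n>\varepsilon N$ use $w\ln^+(c/w)\le c/e$. These positions contribute at most $\big(1+2\varepsilon+\varepsilon\ln(1/\varepsilon)\big)/e$ to the expected sum in \eqref{eq:soft}. For $n\le\varepsilon N$, joint concavity of $w\ln(1+c/w)$ gives $\E[w\ln^+(c/w)]\le\frac1N\ln(1+N/n)$. These positions contribute at most $\int_0^\varepsilon\ln(1+1/s)\,ds=O(\varepsilon\ln(1/\varepsilon))$. The guarantee follows.

\emph{The converse.} Let $\tau=N^{-2}$. Independently, each agent is \emph{linear} with probability $1/e$, meaning $u_i(a)=a$. Otherwise $u_i(a)=\min\{a/\tau,1\}+\tau a$. It suffices to consider a deterministic IC mechanism. Both utilities are strictly increasing, so the quantity $a_i$ cannot depend on which of them agent $i$ reports. By independence and concavity of the logarithm,
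\[
\E\,\frac1N\sum_{i\text{ linear}}\ln(Na_i)=\frac1e\,\E\,\frac1N\sum_i\ln(Na_i)\le0.
\]
Suppose $k$ agents are linear. One feasible allocation gives $\tau$ to each other agent and $(1-N\tau)/k$ to each linear agent. No non-linear agent can have utility above $1+\tau$. With $0\ln(1/0)=0$, it follows that
\[
\gap\ge\frac kN\ln\frac Nk+\ln(1-N\tau)-\tau-\frac1N\sum_{i\text{ linear}}\ln(Na_i).
\]
The function $s\ln(1/s)$ is bounded and continuous on $[0,1]$, and $k/N\to1/e$ in probability. Hence $\E[\gap]\ge1/e-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:learn}}
Let $\bar\pi_{im}=\E\pi_{im}$ and $\bar\pi_m=\sum_i\bar\pi_{im}$. For each agent $i$, keep her true utility and resample all the others independently. Let $a_i'$, $U_i'$ and $\pi'_{im}$ be her PF bundle, PF utility and value shares in this new profile. They have the same distribution as $a_i^\star$, $U_i$ and $\pi_{im}$. They are also independent of her menus, which depend only on the training set and on the earlier agents.

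Fix a layer $\delta$ that is run. If $\hat\pi_m<\delta\bar\pi_m$, then $\bar\pi_m>1/(\delta M)$ and the empirical mean of $\pi_m$ is below $\bar\pi_m/2$. Since $\pi_m\in[0,1]$, Chebyshev's inequality bounds the probability of this by $4/(L\bar\pi_m)\le4\delta$. Each closed resource has absorbed more than $\delta^{-2}\hat\pi_m$ tokens, so $\sum_{m\text{ closed}}\hat\pi_m\le\delta^2$. Together these facts give
\[
\E\textstyle\sum_m\bar\pi_m\ind[m\text{ is closed at the end}]\le4\delta+\delta=5\delta.
\]

Call $(i,m)$ lost if $m$ is closed when $i$ is served or if $\pi'_{im}<p_ma'_{im}$. By independence, pairs of the first kind have expected total share $\pi'_{im}$ at most $5\delta$. Those of the second kind have at most $\sum_m\E[p_m]\sum_i\E[a'_{im}]\le2\delta$, since $\sum_m\hat\pi_m\le2$. Step~3 of Proposition~\ref{prop:layer}, applied to $a_i'$, yields
\[
\textstyle\sum_iw_i\Pr[\hat u_i<\delta^4U_i'/8]\le14\delta.
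\]
For a layer that is not run, the half split makes the left side zero. Lemma~\ref{lem:tail} now gives $\E\sum_iw_i\ln(U_i'/\hat u_i)=O(1)$.

Given $u_i$, the variables $U_i$ and $U_i'$ are identically distributed. By Lemma~\ref{lem:pf} their ratio lies in $[w_i,1/w_i]$. Thus $\E\ln(U_i/U_i')=0$, and $\E[\gap]=O(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}
\emph{The guarantee.} Let $P_m=e^{\lambda y_m}/M$ at the end of the mechanism. Since $\Psi\le1$, we have $\sum_mP_m\le2$. Put $c_i=P\cdot a_i^\star$, so that $\sum_ic_i\le2$. Loads only increase, and $e^x-1\le(e-1)x$ on $[0,1]$. For $t\le1/\lambda$, the bundle $ta_i^\star$ therefore costs agent $i$ at most $(e-1)\lambda tc_i$. She can afford
\[
t_i=\frac{w_i}{\lambda\,(w_i+(e-1)c_i)}\le\frac1\lambda\le1.
\]
By Jensen's inequality,
\[
\gap\le\sum_iw_i\ln\frac1{t_i}\le\ln\lambda+\ln\sum_i\big(w_i+(e-1)c_i\big)\le\ln\big((2e-1)\lambda\big).
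\]

\emph{The lower bound.} Let $Q_1$ be the set of all $2^N$ resources. The $t$-th agent has value one and demand one on each resource in $Q_t$, and demand zero elsewhere. After she is served, let $Q_{t+1}$ be the half of $Q_t$ with the largest total load. This is a valid construction because her bundle does not depend on later reports.

Write her utility as $\rho_t|Q_t|$. By induction, the average load on $Q_{t+1}$ after $t$ agents is at least $\rho_1+\dots+\rho_t$. So $\sum_t\rho_t\le1$. Giving agent $t$ all of $Q_t\setminus Q_{t+1}$ is feasible and yields utility $|Q_t|/2$. The inequality of arithmetic and geometric means gives
\[
\frac{\NSW}{\OPT}\le\prod_t(2\rho_t)^{1/N}\le\frac2N=\frac2{\log_2M}.
\]
This completes the proof. \qed

\end{document}
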